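# Effect Identification from Imperfectly Documented Confounders: One Noisy Indicator per Concept Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the names of unobserved confounders does not remove their bias. They still have to be measured, often from notes that are incomplete and written after the treatment and outcome are known. Standard corrections require known error rates, validation data, or several proxies for each confounder. We show that, generically, none of these is needed when there are many confounders. Suppose each of $d\ge 20$ binary confounders has one noisy indicator, with conditionally independent errors whose unknown rates may depend on both treatment and outcome. Leave the confounder distribution and the outcome regression unrestricted, and let the log-odds of treatment have interactions up to order $k$. We prove that the effect of treatment on the treated is generically identified if and only if $k\le d-3$. For logistic or probit treatment rules, ten confounders suffice. For a logistic rule and outcome-independent omissions, three strictly log-supermodular confounders suffice, and the correction has a closed form. We also obtain root-$N$ estimation, and a test that generically detects a confounder missing from the list.

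## 1 Introduction

Back-door adjustment requires the common causes of a treatment $X$ and an outcome $Y$ to be recorded. Plečko, Okanović, Hoefler and Bareinboim [1] proposed a study design for finding those that are not. In *confounder detection via treatment intent* (CDTI), a decision-maker explains why two matched units were treated differently, and the explanations yield a list of concepts $U=(U_1,\dots,U_d)$.

The purpose of the list is to correct the effect of treatment on the treated,
$$\mathrm{ETT}=\mathbb E[Y_{1}-Y_{0}\mid X=1].$$
This last step is left open in [1]. For mechanical ventilation in MIMIC-III, the authors report twenty concepts and judge seventeen to be clinically plausible. Yet adjusting for indicators extracted from the notes does not significantly change an implausible estimate of harm. They conjecture that the notes, being partial and retrospective, measure the concepts too poorly. A small calculation shows how much this can matter.

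**Example 1 (An under-documented confounder).** Hypoxia is present in 60% of ventilated patients and 20% of the others. Mortality is 50% with hypoxia and 10% without it, and ventilation has no effect. The crude mortality difference is 16 points. If hypoxia is written down for a quarter of those who have it, adjusting for the note leaves 12.6 points. The same data would arise from perfect notes and a true harm of 12.6 points.

With one concept, the two accounts cannot be told apart. CDTI, however, produces many concepts, and [1] argues that they tend to occur together. This dependence carries information.

**Example 1 (Continued: three dependent concepts).** Among untreated patients, let a pattern $u\in\{0,1\}^3$ have probability $8/16$, $1/16$, $1/16$ or $2/16$ according as it has $0,1,2$ or $3$ ones. Each concept doubles the odds of ventilation. A concept that is present is documented with probability $1/4$ in untreated patients and $1/2$ in treated patients. The analyst knows none of these numbers. From the notes and treatments alone, Theorem 3 assigns the weight $5^j$ to an untreated patient with $j$ documented concepts. These weights remove all confounding, whatever the dependence of mortality on $U$.

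We ask how far this phenomenon extends. Our contributions are the following.

(i) We find the exact interaction order of the treatment rule up to which the ETT is generically identified from one indicator per concept (Theorem 1). Error rates may depend on treatment and outcome, and identification is global.

(ii) We cover smooth parametric treatment rules with fewer concepts (Theorem 2). For omission errors, we give an explicit formula under the positive dependence considered in [1] (Theorem 3).

(iii) We show that the ETT can be estimated at the parametric rate, and that completeness of the list is generically testable (Proposition 2).

**Related work.** Residual bias from a misclassified confounder is classical [2]. It can be removed when the error mechanism is known [3, 4], or when two proxies satisfy exclusion restrictions [3, 5]. Chen, Bhattacharya and Keith [6] build two such proxies from separate pre-treatment notes, and show that post-treatment text can violate the restrictions. Recent work allows treatment-dependent error rates, using three measurements of the confounder [7]. Identification through functional form goes back to Reiersøl [8], and Hahn and Xia [9] obtain it for misclassified covariates from parametric outcome distributions and outcome-independent errors. The closest latent-variable result is Gu's [10], where dependence among binary latent variables yields generic identifiability with two indicators each. To our knowledge, no earlier result allows one indicator per confounder together with unknown, fully differential error rates and unrestricted confounder and outcome distributions.

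Three ideas from other areas inform our approach. Excluding top-order interactions is a standard identifying device in capture–recapture [11]. For additive rules, our problem is related to the theorem of Gour, Kraus and Wallach [12] that a generic tensor with at least five binary modes has no nontrivial local symmetry. Passing from non-uniqueness to a large set of critical points is in the spirit of contact-locus arguments for secant varieties [13].

## 2 Identification from Imperfect Documentation

We condition throughout on the recorded covariates $Z=z$. Every quantity may vary freely with $z$, and the overall ETT is the average of the conditional ones over $P(z\mid X=1)$.

Let $X,Y\in\{0,1\}$ and $U\in\{0,1\}^d$. We observe $(W,X,Y)$, where $W_l\in\{0,1\}$ records whether concept $l$ was documented. Write
$$\lambda(u)=\operatorname{logit}P(X=1\mid U=u),\qquad \eta_x(u)=P(Y=1\mid U=u,X=x).$$
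Given a class $\Lambda$ of treatment rules, the model $\mathcal P(\Lambda)$ consists of the following assumptions.

- **(A1) Complete list.** $Y_x\perp X\mid U$, and every value of $(U,X,Y)$ has positive probability.
- **(A2) Documentation.** $P(W=w\mid U=u,X=x,Y=y)=\prod_l M^{(l)}_{xy}(w_l,u_l)$. Each $M^{(l)}_{xy}$ is an unknown $2\times2$ column-stochastic matrix with positive determinant. Equivalently, sensitivity plus specificity exceeds one.
- **(A3) Treatment rule.** $\lambda\in\Lambda$.

Assumption (A2) has $8d$ unknown rates. It permits omissions and false mentions. It also permits fuller notes for patients who were ventilated or who died.

The ETT is *identified* at an element of $\mathcal P(\Lambda)$ if every element with the same law of $(W,X,Y)$ has the same ETT. We call $(P(U),\eta_0,\eta_1)$ the *background*. "Almost every" refers to Lebesgue measure. Let $L_k$ be the space of multilinear polynomials of degree at most $k$ on $\{0,1\}^d$. Thus $L_1$ is logistic regression, and $L_d$ imposes no restriction.

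We state the main result first. All proofs are in Appendix A.

**Theorem 1 (Sharp interaction threshold).** *Let $d\ge20$ and $1\le k\le d$.*

*(i) Suppose $k\le d-3$. For almost every $\lambda\in L_k$, almost every background, and all documentation rates, the ETT is identified in $\mathcal P(L_{d-3})$, and hence in $\mathcal P(L_k)$. If $k=1$ or $k\le d-4\sqrt d-3$, this holds for every $\lambda\in L_k$.*

*(ii) Suppose $k\ge d-2$. For every $\lambda\in L_k$, all documentation rates in $(0,1)$, and almost every background, the ETT is not identified in $\mathcal P(L_k)$.*

For twenty concepts, it is enough to assume that the physician's rule has no interaction among eighteen or more of them. The analyst need not know the true order $k$. Strictly log-supermodular laws form an open set, so part (i) applies to almost all of them.

### 2.1 Why a Wrong Correction Fails

Put $n=2^d$, and define vectors in $\mathbb R^n$ by
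$$\mu_{xy}(u)=P(U=u,X=x,Y=y),\qquad \mu_x=\mu_{x0}+\mu_{x1}.$$
With $D=\operatorname{diag}(e^{\lambda})$, we have $\mu_1=D\mu_0$ and
$$\mathrm{ETT}=\frac{\mathbf 1^\top\mu_{11}-\mathbf 1^\top D\mu_{01}}{P(X=1)}.\tag{1}$$

Let $\mathcal G$ be the $2d$-dimensional group of Kronecker products $g^{(1)}\otimes\dots\otimes g^{(d)}$ whose factors are real $2\times2$ matrices with unit column sums and positive determinant. The data determine the four vectors $M_{xy}\mu_{xy}$, where $M_{xy}=\bigotimes_lM^{(l)}_{xy}\in\mathcal G$. Any competing account $(\mu',M')$ of the data therefore satisfies
$$\mu'_{xy}=g_{xy}\mu_{xy},\qquad g_{xy}=(M'_{xy})^{-1}M_{xy}\in\mathcal G.$$

For $g\in\mathcal G^4$, set $\nu_x=g_{x0}\mu_{x0}+g_{x1}\mu_{x1}$. Products, quotients and logarithms of vectors are taken entrywise.

- We call $g$ *feasible* if $\nu_0,\nu_1>0$ and $\log(\nu_1/\nu_0)\in\Lambda$. Every competing account gives a feasible $g$.
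- We call $g$ *harmless* if $g_{x0}=g_{x1}=:g_x$ for both $x$, and $R=g_1Dg_0^{-1}$ is diagonal.

A harmless competitor has the correct ETT. Indeed, $R\nu_0=\nu_1$ shows that $R$ is its matrix of treatment odds, and
$$\mathbf 1^\top R\mu'_{01}=\mathbf 1^\top g_1D\mu_{01}=\mathbf 1^\top D\mu_{01}.$$
The other terms of (1) are observed. It thus suffices to show that, for almost every background, every feasible $g$ is harmless.

Feasibility imposes $1+d+\binom d2$ equations on $8d$ unknowns when $k=d-3$, and only $d+1$ equations when $k=d-2$. This count suggests the threshold. It does not exclude dependent equations or distant solutions, and for that we use a rigidity property of $\mathcal G$.

For $v\in\{0,1\}^{d-1}$, let $\partial_l\lambda(v)$ be the change in $\lambda$ when $u_l$ goes from $0$ to $1$ with the other coordinates held at $v$. Call $\lambda$ *$s$-regular* if each $\partial_l\lambda$ is either constant, or differs from every constant at more than $s$ points. Let $\sigma_l(u)=(-1)^{u_l}$ and $S_l=\operatorname{diag}(\sigma_l)$, and write $[A,B]=AB-BA$.

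**Proposition 1 (Rigidity).** *Let $s<n/2$, let $\lambda$ be $s$-regular, and let $g_0,g_1\in\mathcal G$. Suppose that $R=g_1Dg_0^{-1}$ maps some positive vector to a positive vector, and that*
$$\operatorname{rank}\,[RS_lR^{-1},S_l]\le s\quad\text{for all }l.\tag{2}$$
*Then $R$ is diagonal.*

If identification failed on a set of positive measure, a certain weighted sum of logarithms would have a critical manifold of codimension $O(d^2)$. Its second and third derivatives then force a rescaling of $R$ to preserve entrywise products, up to an error of small rank. This gives (2), and Proposition 1 completes the argument.

### 2.2 Parametric Treatment Rules

A smaller model for the decision-maker needs fewer concepts. The model need not be linear on the logit scale.

**Theorem 2 (Smooth families).** *Let $\Lambda$ be a $C^1$ image of an open subset of $\mathbb R^p$, and suppose $s:=4(p+8d)<2^{d-1}$. For every $s$-regular $\lambda\in\Lambda$, almost every background, and all documentation rates, the ETT is identified in $\mathcal P(\Lambda)$.*

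*In particular, for $d\ge10$ this applies to every logistic rule, and to almost every rule $P(X=1\mid u)=F(\alpha+\gamma^\top u)$ with a given real-analytic link $F:\mathbb R\to(0,1)$.*

Ten concepts and a logistic rule are also the specification of the semi-synthetic study in [1].

**Remark (Outcome-independent documentation).** Suppose the rates are known not to depend on $Y$. Then competitors have $g_{x0}=g_{x1}$, so feasibility and harmlessness do not involve $\eta_0,\eta_1$. By Fubini's theorem, the proofs of Theorems 1(i) and 2 then give identification for almost every $P(U)$ and *every* outcome regression. This includes the null $\eta_0=\eta_1$.

### 2.3 A Closed Form under Log-Supermodularity

When the only errors are omissions, positive dependence removes the exceptional set. Call a law *strictly log-supermodular* if every odds ratio of two coordinates, conditional on all the others, exceeds one.

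**Theorem 3 (Explicit correction).** *Assume (A1), (A2), $d\ge3$, and:*

*(i) $\lambda(u)=\alpha+\gamma^\top u$;*

*(ii) $P(W_l=1\mid U,X=x,Y)=p_{xl}U_l$, with unknown $p_{xl}\in(0,1]$;*

*(iii) $P(U\mid X=0)$ is strictly log-supermodular.*

*For each $l$, choose a triple $A=\{i,j,l\}$ and a set $B\supseteq A$ such that $U_A\perp U_{B^c}\mid U_{B\setminus A},X=0$. The choice $B=\{1,\dots,d\}$ always qualifies. For $C\subseteq A$, define*
$$q_x(C)=\frac{P(W_{B\setminus C}=\mathbf 1\mid X=x)}{P(W_B=\mathbf 1\mid X=x)},\qquad K_{ij}=\frac{q_0(ij)-q_0(i)q_0(j)}{q_1(ij)-q_1(i)q_1(j)},$$
*and define $K_{li},K_{lj}$ likewise. Put $b_l=\sqrt{K_{li}K_{lj}/K_{ij}}\;q_1(l)-q_0(l)$. Then*
$$\mathbb E[Y_0\mid X=1]=\frac{\mathbb E\big[Y\prod_l(1+b_lW_l)\mid X=0\big]}{\mathbb E\big[\prod_l(1+b_lW_l)\mid X=0\big]}.\tag{3}$$

Condition (iii) is a strict, discrete form of the within-$U$ inequality used for $Z$-dominance in [1]. In the ICU setting, it says that signs of severity reinforce one another among untreated patients. If their dependence graph is sparse, $B$ can be small, and each $b_l$ involves only a few indicators.

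In Example 1, $q_0(l)=6$, $q_0(ij)=40$, $q_1(l)=5/2$ and $q_1(ij)=13/2$. Hence $K_{ij}=16$ and $b_l=4$, which gives the weights stated there.

## 3 Estimation and Testing

Let $\Theta$ be the part of $\mathcal P(L_k)$ with all documentation rates in $(0,1)$. Let $\Phi(\theta)$ be the law of $(W,X,Y)$ under $\theta$, and let $\hat P$ be the empirical law of $N$ independent units. Put
$$\delta_N=\inf_{\theta\in\Theta}\|\Phi(\theta)-\hat P\|_2,$$
and let $\hat\theta$ attain this infimum to within $1/N$.

**Proposition 2 (Estimating the effect and checking the list).** *Suppose that $d\ge20$ and $k\le d-3$, or that $4(\dim L_k+8d)<2^{d-1}-1$.*

*(i) For almost every $\theta\in\Theta$, $\sqrt N\,(\mathrm{ETT}(\hat\theta)-\mathrm{ETT}(\theta))$ converges to a centered normal law. For every $\theta\in\Theta$, $P(\delta_N>N^{-1/4})\to0$.*

*(ii) Suppose instead that treatment also depends on an unlisted binary variable $U^*$, with $P(X=1\mid u,U^*=0)\ne P(X=1\mid u,U^*=1)$ for all $u$. Assume (A2) and $W\perp U^*\mid U,X,Y$. For every such rule with values in $(0,1)$, all documentation rates, and almost every background for $(U,U^*)$, we have $P(\delta_N>N^{-1/4})\to1$.*

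Part (ii) bears on the question in [1] of whether the detected variables restore back-door validity. Within our model, a rejection is a reason to resume elicitation.

**Limitations and future work.** First, errors must be independent across concepts given $(Z,U,X,Y)$. Shared causes of poor documentation, such as the author of the note, must be included in $Z$. Second, exceptional backgrounds exist (Example 2), and estimation will be unstable near them. Likewise, the test can miss a confounder that is independent of the listed ones. Third, Proposition 2 is pointwise and holds $d$ fixed. Theorem 1 marks the boundary of what is identifiable, but very high interaction orders cannot be expected to be usable at clinical sample sizes. Theorems 2 and 3 are the natural starting points for applications. We give no finite-sample bounds and have not reanalyzed MIMIC-III.

# Supplementary Material

## A Proofs

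We use the following standard facts about semialgebraic sets [14, 15].

- **(S1)** Sets defined from polynomial equations and inequalities by Boolean operations and quantifiers are semialgebraic. Closures and semialgebraic images do not increase dimension. A semialgebraic subset of $O$ with the same dimension as $O$ has nonempty interior relative to $O$.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** Given a semialgebraic map on $O$, one can delete a closed semialgebraic set of smaller dimension so that the remainder is a smooth manifold on which the map is smooth.

For fixed $\lambda$, we encode the background by $\xi=(\mu_0,\mu_{01},\mu_{11})$, a smooth change of coordinates. Feasibility is invariant under scaling $\xi$. We may therefore drop the normalization and let $\xi$ range over an open cone in $\mathbb R^{3n}$. The vectors $\nu_x$ are linear in $\xi$:
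$$\nu_0=g_{00}\mu_0+(g_{01}-g_{00})\mu_{01},\qquad \nu_1=g_{10}D\mu_0+(g_{11}-g_{10})\mu_{11}.\tag{4}$$

### A.1 Three Lemmas

**Lemma 1 (Rank separation).** *If $g\ne g'$ lie in $\mathcal G$, then $\operatorname{rank}(g-g')\ge n/2$.*

*Proof.* Let $h=g'g^{-1}$. Some factor $h^{(l)}$ differs from $I$. Since its columns sum to one, it is not scalar. The commutators $[h^{(l)},c]$ thus form a two-dimensional space of traceless $2\times2$ matrices. The determinant is a nondegenerate quadratic form on the three-dimensional space of traceless matrices, so it cannot vanish on a plane.

Choose $c$ with $[h^{(l)},c]$ invertible, and let $C$ act as $c$ on coordinate $l$ and as the identity elsewhere. Then $[h,C]$ is a Kronecker product of invertible matrices. As $[h,C]=[h-I,C]$, we get $n\le2\operatorname{rank}(h-I)$. ∎

**Lemma 2 (Regular rules).** *Every $\lambda\in L_1$ is $s$-regular for all $s$. Every $\lambda\in L_k$ is $s$-regular for $s<2^{d-k}$. Almost every $\lambda\in L_k$ is $s$-regular for $s<n/2-1$.*

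*Proof.* In $L_1$, each $\partial_l\lambda$ is constant. In $L_k$, each $\partial_l\lambda-c$ has degree at most $k-1$ in $d-1$ variables. A nonzero multilinear polynomial of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of the cube, which gives the second claim.

For $k\ge2$ and $v\ne v'$, the linear functional $\lambda\mapsto\partial_l\lambda(v)-\partial_l\lambda(v')$ is nonzero on $L_k$. To see this, evaluate it at $u_lu_j$ with $v_j\neq v'_j$. So for almost every $\lambda$, each $\partial_l\lambda$ is injective. ∎

For $d\ge20$, define integers $q,t$ by $8d=2+\binom{q+1}2+t$ with $0\le t\le q$. Set
$$\zeta=2^q+2^t+d,\qquad r=8d+\dim L_2,\qquad s_d=10r+2\zeta.$$
We have $r\le d^2$ and $q<4\sqrt d$. For $d=20$, $(q,t)=(17,5)$. For $d\ge21$, the inequality $2+\binom{d-2}2>8d$ gives $q\le d-4$. In both cases $\zeta\le2^{d-3}+d+32$. These bounds give
$$s_d<n/2-1\qquad\text{and}\qquad s_d<2^{4\sqrt d+3}.\tag{5}$$

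The next lemma is a real-valued form of a known bound for Reed–Muller codes [16].

**Lemma 3 (Few zeros).** *Every subspace of $L_2$ of codimension at most $8d$ contains a function with at most $\zeta$ zeros.*

*Proof.* Let $\Omega$ be the common zero set of the subspace. A generic element vanishes only on $\Omega$, so it suffices to bound $|\Omega|$. The restriction of $L_2$ to $\Omega$ has dimension at most $8d$.

Order the subsets $A$ of $\{1,\dots,d\}$ by size, breaking ties by $\sum_{l\in A}2^l$. Call $A$ *standard* if, on $\Omega$, the monomial $\prod_{l\in A}u_l$ is not a linear combination of earlier monomials. There are exactly $|\Omega|$ standard sets, and at most $8d$ of them have size at most two. Multiplying a linear relation by $u_l$ shows that supersets of nonstandard sets are nonstandard. The standard sets thus form a down-closed family.

This family has at most $\binom q2+t$ pairs. Otherwise it would also contain $q+1$ singletons and the empty set, exceeding $8d$ sets of size at most two. By the Kruskal–Katona theorem, a down-closed family with at most $\binom q2+t$ pairs has at most $\binom qj+\binom t{j-1}$ sets of each size $j\ge2$. Summing over $j$, and adding at most $d+1$ smaller sets, gives $|\Omega|\le\zeta$. ∎

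### A.2 Proof of Proposition 1

Fix $l$. With $S=\operatorname{diag}(1,-1)$, put
$$a=(g_1^{(l)})^{-1}Sg_1^{(l)},\qquad b=(g_0^{(l)})^{-1}Sg_0^{(l)},\qquad b_\rho=\operatorname{diag}(1,\rho)\,b\operatorname{diag}(1,\rho)^{-1}.$$
The matrix $g_1^{-1}[RS_lR^{-1},S_l]g_1$ is block diagonal. It has one $2\times2$ block $[b_{\rho(v)},a]$ for each $v\in\{0,1\}^{d-1}$, where $\rho(v)=e^{\partial_l\lambda(v)}$. By (2), all but at most $s$ blocks vanish. Both $a$ and $b_\rho$ are traceless involutions, and the centralizer of $a$ is spanned by $I$ and $a$. On a vanishing block, therefore, $b_{\rho(v)}=\pm a$.

*Case 1: $\partial_l\lambda$ is not constant.* By regularity, two vanishing blocks have distinct values $\rho,\rho'>0$. Then $b_\rho=\pm b_{\rho'}$, and comparing off-diagonal entries shows that $b$ is diagonal. Hence $b=\pm S$ and $a=\pm S$. Each $g_x^{(l)}$ thus commutes or anticommutes with $S$, so it is diagonal or antidiagonal. Unit column sums and a positive determinant force $g_0^{(l)}=g_1^{(l)}=I$.

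*Case 2: $\partial_l\lambda\equiv\log\rho$.* Some block vanishes, because $s<n/2$. So $R_l=g_1^{(l)}\operatorname{diag}(1,\rho)(g_0^{(l)})^{-1}$ satisfies $R_lSR_l^{-1}=\pm S$. It is therefore diagonal or antidiagonal, and $\det R_l>0$.

The Case 2 coordinates enter $\lambda$ additively. Hence $R$ is the Kronecker product of the matrices $R_l$ and a positive diagonal matrix on the Case 1 coordinates. Each row of $R$ has one nonzero entry. That entry is positive, since $R$ maps a positive vector to a positive vector. The two nonzero entries of each $R_l$ therefore have the same sign, so an antidiagonal $R_l$ would have negative determinant. Thus $R$ is diagonal. ∎

### A.3 Proof of Theorem 1(i)

Take $\Lambda=L_{d-3}$. By Lemma 2 and (5), it suffices to treat a fixed $s_d$-regular $\lambda\in\Lambda$.

The orthogonal complement $\Lambda^\perp$ is spanned by the functions $\prod_{l\in A}\sigma_l$ with $|A|\ge d-2$. So $\Lambda^\perp=(\sigma_1\cdots\sigma_d)\,L_2$. For $f\in\Lambda^\perp$, define
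$$F_{f,g}(\xi)=\sum_uf(u)\log\frac{\nu_1(u)}{\nu_0(u)}.$$
Feasibility means that $\nu_0,\nu_1>0$ and $F_{f,g}(\xi)=0$ for all $f\in\Lambda^\perp$. Since $\Lambda^\perp$ has a $\pm1$-valued basis, these equations become polynomial after exponentiating and clearing denominators.

The set of $\xi$ that admit a feasible, non-harmless $g$ is therefore semialgebraic. Suppose it has positive measure. By (S1)–(S3), there is a smooth semialgebraic choice $g(\xi)$ of such a $g$ on a nonempty open set. We derive a contradiction.

**Step 1: A large critical manifold.** Differentiate the identity $F_{f,g(\xi)}(\xi)=0$. The chain rule shows that the partial gradient $\nabla_\xi F_{f,g}$ vanishes at $(\xi,g(\xi))$ whenever $\nabla_gF_{f,g}$ does. The latter condition consists of $8d$ linear equations in $f$. By Lemma 3, there is an $f\in\Lambda^\perp$ with at most $\zeta$ zeros for which $\nabla_\xi F_{f,g}=0$ at $(\xi,g(\xi))$.

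The gradient is a rational function of $(\xi,f,g)$. After shrinking the open set, (S2) and (S3) let us choose $f=f(\xi)$ smoothly. The map $\xi\mapsto(g(\xi),f(\xi))$ takes values in a manifold of dimension $r$. Near a point $\xi_*$ where its rank is maximal, its level set is a submanifold $\mathcal Y$ of codimension at most $r$.

Fix $g$ and $f$ at their values on $\mathcal Y$, and write $F=F_{f,g}$. Then $\nabla F=0$ on $\mathcal Y$. Let $T$ be the tangent space of $\mathcal Y$ at $\xi_*$. Differentiate $\nabla F=0$ once and twice along a curve $c$ in $\mathcal Y$ with $c(0)=\xi_*$ and $c'(0)=\tau$. This gives
$$\nabla^2F(\tau,\cdot)=0,\qquad \nabla^3F(\tau,\tau,\cdot)+\nabla^2F(c''(0),\cdot)=0.$$
The first identity holds for all $\tau\in T$, so the last term vanishes on $T$. By polarization, at $\xi_*$,
$$\nabla^2F(T,\mathbb R^{3n})=0,\qquad\nabla^3F(T,T,T)=0.\tag{6}$$

For $\tau\in\mathbb R^{3n}$, let $y_x(\tau)=\nu_x(\tau)/\nu_x(\xi_*)$, using the linear maps (4). Write $\langle w\rangle=\sum_uf(u)w(u)$. Direct differentiation gives
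$$\nabla^2F(\tau,\tau')=\langle y_0y_0'-y_1y_1'\rangle,\qquad \nabla^3F(\tau,\tau',\tau'')=2\langle y_1y_1'y_1''-y_0y_0'y_0''\rangle,\tag{7}$$
where primes indicate evaluation at $\tau'$ and $\tau''$.

**Step 2: The correction does not depend on the outcome.** Let $\Gamma\subseteq\mathbb R^{2n}$ be the image of $\tau\mapsto(y_0,y_1)$. The diagonal bilinear form on $\mathbb R^{2n}$ with entries $(f,-f)$ has a kernel of dimension at most $2\zeta$. The orthogonal space of $\Gamma$ under this form thus has dimension at most $2n-\dim\Gamma+2\zeta$. By (6) and (7), it contains the image of $T$, which has dimension at least $\dim\Gamma-r$. Hence
$$\dim\Gamma\le n+\zeta+r/2<3n/2.$$

On the other hand, $g_{00}$ and $g_{10}D$ are invertible. So (4) gives $\dim\Gamma\ge n+\operatorname{rank}(g_{x1}-g_{x0})$ for each $x$. By Lemma 1, $g_{x0}=g_{x1}=:g_x$ for both $x$.

**Step 3: The correction nearly preserves products.** We now have $\nu_1=R\nu_0$ with $R=g_1Dg_0^{-1}$. Thus $y_1=Qy_0$, where
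$$Q=\operatorname{diag}(\nu_1(\xi_*))^{-1}\,R\,\operatorname{diag}(\nu_0(\xi_*)).$$
The map $y_0$ is onto $\mathbb R^n$, so $V=y_0(T)$ has codimension at most $r$. By (6) and (7), for all $y,y',y''\in V$ and $w\in\mathbb R^n$,
$$\langle (Qw)(Qy'')\rangle=\langle wy''\rangle,\qquad\langle(Qy)(Qy')(Qy'')\rangle=\langle yy'y''\rangle.$$
Take $w=yy'$ and subtract. We find that
$$(Qy)(Qy')-Q(yy')\in E\quad\text{for all }y,y'\in V,\tag{8}$$
where
$$E=\{e:\langle e\,(Qy'')\rangle=0\text{ for all }y''\in V\}.$$
Since $Q$ is invertible and $f$ has at most $\zeta$ zeros, $\dim E\le r+\zeta$.

**Step 4: Applying rigidity.** Fix $l$, and let $V_l=V\cap S_lV$. This space is invariant under $S_l$ and has codimension at most $2r$. At most $2r$ coordinates vanish identically on $QV_l$. We can therefore fix $y\in V_l$ such that $Qy$ has at most $2r$ zeros.

For $y'\in V_l$, apply (8) to the pairs $(y,S_ly')$ and $(S_ly,y')$. Their entrywise products agree, so
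$$(Qy)(QS_ly')-(QS_ly)(Qy')\in E.$$
The matrix $\operatorname{diag}(Qy)\,QS_l-\operatorname{diag}(QS_ly)\,Q$ thus maps $V_l$ into $E$, and has rank at most $3r+\zeta$. Divide each row by the corresponding entry of $Qy$, where that entry is nonzero. The other rows number at most $2r$, so there is a diagonal matrix $\Delta$ with
$$\operatorname{rank}(QS_l-\Delta Q)\le5r+\zeta.$$

So $QS_lQ^{-1}$ differs from a diagonal matrix by a matrix of rank at most $5r+\zeta$. The same holds for $RS_lR^{-1}$, which is its conjugate by a diagonal matrix. Consequently
$$\operatorname{rank}[RS_lR^{-1},S_l]\le10r+2\zeta=s_d.$$
Also $R\nu_0(\xi_*)=\nu_1(\xi_*)$, and both vectors are positive. Proposition 1 shows that $R$ is diagonal. Thus $g$ is harmless, a contradiction.

The exceptional set of backgrounds is therefore null. Its definition does not involve the true documentation rates, so the conclusion holds for all of them. ∎

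### A.4 Proof of Theorem 1(ii)

Let $\Pi$ be the orthogonal projection onto $L_k^\perp$, a space of dimension at most $d+1$. For $\mu>0$, consider the map $h\mapsto\Pi\log(h\mu)$, defined for $h\in\mathcal G$ near $I$. Its derivative at $I$ is rational in $\mu$, so it attains its maximal rank on an open set of $\mu$ of full measure. Since $\mathcal G$ is a group, its rank at $h$ equals the rank at $I$ for the vector $h\mu$.

For almost every $\mu_1$, the rank is therefore constant near $I$. Hence
$$\mathcal H=\{h\in\mathcal G:\Pi\log(h\mu_1)=\Pi\log\mu_1\}$$
is, near $I$, a manifold of dimension at least $2d-(d+1)>0$.

Choose $h\in\mathcal H\setminus\{I\}$ close to $I$. Leave the untreated arm unchanged, and set
$$\mu'_{1y}=h\mu_{1y},\qquad M'_{1y}=M_{1y}h^{-1}.$$
All probabilities remain positive, the observed law is unchanged, and $\log(h\mu_1/\mu_0)\in L_k$. This is a competitor in $\mathcal P(L_k)$, and its ETT differs from the true one by
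$$-\eta_0^\top(h\mu_1-\mu_1)/P(X=1).\tag{9}$$

For almost every $\mu_1$, all pairwise covariances of $U$ given $X=1$ are nonzero. Applying $h$ multiplies the covariance of $U_i$ and $U_j$ by $\det h^{(i)}\det h^{(j)}$. If $h\mu_1=\mu_1$, all these products equal one. As $d\ge3$ and the determinants are positive, each determinant equals one. Such a factor shifts the mean of $U_l$ by $h^{(l)}(1,0)$, so equality of the means gives $h=I$. Hence $h\mu_1\ne\mu_1$.

The choice of $h$ did not involve $\eta_0$, and (9) is nonzero for $\eta_0$ outside a hyperplane. The set of backgrounds at which the ETT is identified is semialgebraic, so it is null by Fubini's theorem. ∎

### A.5 Proof of Theorem 2

Write $\Lambda=\{\lambda_\beta\}$, with $\beta$ in an open subset of $\mathbb R^p$. Put $D_\beta=\operatorname{diag}(e^{\lambda_\beta})$ and $m=p+8d$. By (4), a feasible $g$ satisfies $H(g,\beta)\,\xi=0$ for some $\beta$, where
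$$H(g,\beta)=\big[\;g_{10}D-D_\beta g_{00}\;\big|\;-D_\beta(g_{01}-g_{00})\;\big|\;g_{11}-g_{10}\;\big].$$

Consider the open set of $(g,\beta)$ on which a given minor of $H$ of order $m+1$ is nonzero. There, $H\xi=0$ determines $m+1$ coordinates of $\xi$ as $C^1$ functions of $(g,\beta)$ and the other coordinates. The resulting $\xi$ lie in a $C^1$ image of a manifold of dimension $m+(3n-m-1)<3n$, which is null. There are finitely many minors. So for almost every $\xi$, every solution $(g,\beta)$ has $\operatorname{rank}H\le m$.

Since $m<n/2$, Lemma 1 applied to the last two blocks gives $g_{x0}=g_{x1}$. The first block gives $\operatorname{rank}(R-D_\beta)\le m$. Hence
$$RS_lR^{-1}-S_l=[R-D_\beta,S_l]R^{-1}$$
has rank at most $2m$, and (2) holds with $s=4m$. By Proposition 1, $g$ is harmless.

For the last assertion, $p=d+1$, and $4(9d+1)<2^{d-1}-1$ for $d\ge10$. Let $\varphi=\operatorname{logit}\circ F$. If $\varphi$ is affine, every rule lies in $L_1$ and is regular. Otherwise, fix $l$ and $v\ne v'$. Then
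$$\partial_l\lambda(v)-\partial_l\lambda(v')=\varphi(a+\gamma_l)-\varphi(a)-\varphi(a'+\gamma_l)+\varphi(a'),$$
where $(a,a',\gamma_l)$ is a surjective linear function of $(\alpha,\gamma)$. This analytic function is not identically zero. So each $\partial_l\lambda$ is injective for almost every $(\alpha,\gamma)$, which gives regularity. ∎

### A.6 Proof of Theorem 3

Fix $A$ and $B$. Consider the law of $U_A$ given $U_{B\setminus A}=\mathbf 1$ and $X=x$. For $C\subseteq A$, let $\theta_x(C)$ be the probability that exactly the coordinates in $C$ are zero, divided by the probability that none is.

We have $P(u\mid X=1)\propto e^{\gamma^\top u}P(u\mid X=0)$. Together with the conditional independence defining $B$, this gives
$$\theta_1(C)=\theta_0(C)\prod_{i\in C}e^{-\gamma_i}.$$
The odds ratio $\omega_{ij}=\theta_x(ij)/(\theta_x(i)\theta_x(j))$ is therefore the same in both arms. It exceeds one by (iii).

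By (ii),
$$q_x(i)=\frac{1+\theta_x(i)}{p_{xi}},\qquad q_x(ij)=\frac{1+\theta_x(i)+\theta_x(j)+\theta_x(ij)}{p_{xi}p_{xj}}.$$
It follows that
$$q_x(ij)-q_x(i)q_x(j)=(\omega_{ij}-1)\,\frac{\theta_x(i)}{p_{xi}}\,\frac{\theta_x(j)}{p_{xj}}>0.$$
Thus $K_{ij}=a_ia_j$ with $a_i=e^{\gamma_i}p_{1i}/p_{0i}$, and likewise for the other two pairs. The square root in the definition of $b_l$ equals $a_l$, so
$$b_l=\frac{e^{\gamma_l}+\theta_0(l)}{p_{0l}}-\frac{1+\theta_0(l)}{p_{0l}}=\frac{e^{\gamma_l}-1}{p_{0l}}.$$

By (A2),
$$\mathbb E\Big[\prod_l(1+b_lW_l)\,\Big|\,U,Y,X=0\Big]=e^{\gamma^\top U}.$$
The right side of (3) is therefore $\sum_u\eta_0(u)P(u\mid X=1)$, which equals $\mathbb E[Y_0\mid X=1]$ by (A1). ∎

### A.7 Proof of Proposition 2

(i) In the coordinates $(\mu,M)$, the set $\Theta$ is a connected semialgebraic analytic manifold, and $\Phi$ is polynomial. Let $O=\Phi(\Theta)$ and $e=\dim O$. Then $\Phi$ has rank $e$ almost everywhere. So the preimage of a semialgebraic set of dimension less than $e$ is null.

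Let $O'\subseteq O$ be the semialgebraic set of laws compatible with more than one ETT value. Its preimage is null, by Theorem 1 or Theorem 2 together with Lemma 2. If $\dim O'=e$, then $O'$ would have relative interior by (S1), and its preimage would contain an open set. Hence $\dim O'<e$.

By (S3), for almost every $\theta$ the set $O$ is a smooth manifold near $P=\Phi(\theta)$, and the ETT is a smooth function on it. Let $\Pi_P$ be the projection onto its tangent space at $P$.

We have $\delta_N\le\|\hat P-P\|_2=O_P(N^{-1/2})$ for every $\theta$, which proves the claim about $\delta_N$. It also gives $\Phi(\hat\theta)-P=O_P(N^{-1/2})$. At this scale, $O$ and its tangent plane are within $O_P(N^{-1})$ of each other. Pythagoras' theorem then yields
$$\Phi(\hat\theta)-P=\Pi_P(\hat P-P)+O_P(N^{-3/4}).$$
The multinomial central limit theorem and the delta method finish the proof.

(ii) Under either hypothesis, $\dim L_k+8d<n$. Hence
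$$\dim\overline O\le3n-1+\dim L_k+8d<4n-1,$$
and $\overline O$ is null in the simplex of observed laws.

Fix the enlarged treatment rule and the documentation rates. The unnormalized observed law is a linear function of the enlarged background $(\mu_0,\mu_{01},\mu_{11})(u,u^*)$. This map is onto $\mathbb R^{4n}$. Indeed,
$$(\mu_0(u),\mu_1(u))=\sum_{u^*}\mu_0(u,u^*)\,\big(1,e^{\lambda(u,u^*)}\big),$$
and the two vectors on the right are linearly independent. The marginals $\mu_{01}(u)$ and $\mu_{11}(u)$ vary freely, and each $M_{xy}$ is invertible.

For almost every background, the observed law thus lies outside $\overline O$. Then $\delta_N$ converges almost surely to a positive number. ∎

## B Examples Supporting the Theory

**Example 2 (Dependence is needed).** Extend the one-concept version of Example 1 by $d-1$ concepts that are independent of each other and of $(U_1,X,Y)$. The rule is logistic, and the coordinates of $W$ are independent within each arm. So $\operatorname{logit}P(X=1\mid W)$ is also in $L_1$. Taking $U'=W$ with perfect documentation gives a competitor with ETT about $0.126$, whereas the true ETT is $0$. Hence "almost every background" cannot be replaced by "every background" in Theorems 1(i) and 2, and strictness cannot be dropped from Theorem 3.

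**Example 3 (The effect is identified although the rates are not).** Let $\lambda\in L_1$, so that $D=\bigotimes_lD^{(l)}$ with positive diagonal factors, and let all rates lie in $(0,1)$. For any $g_0\in\mathcal G$ near $I$, define a positive diagonal $\tilde D^{(l)}$ and a matrix $g_1^{(l)}$ by
$$\mathbf 1^\top\tilde D^{(l)}=\mathbf 1^\top D^{(l)}(g_0^{(l)})^{-1},\qquad g_1^{(l)}=\tilde D^{(l)}g_0^{(l)}(D^{(l)})^{-1}.$$
Then $g_1\in\mathcal G$, and $g_1Dg_0^{-1}=\bigotimes_l\tilde D^{(l)}$ is the odds matrix of another logistic rule. This gives a $2d$-dimensional family of competitors that disagree about the documentation rates and the prevalence of the concepts. All of them are harmless, so they agree about the ETT.
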